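# Strong duality with infinite coefficients: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dvorak and Kolmogorov proved strong duality for linear programs over a linearly ordered field in which coefficients may be infinite. We give a short proof that uses no Farkas-like theorem. One deletion of rows and columns makes both programs finite, and one induction on a fixed skew-symmetric matrix settles the finite case.

**Keywords:** linear programming, strong duality, skew-symmetric matrices, ordered fields

## 1 Introduction

A minimization problem can be infeasible, be unbounded, or have a finite optimum. For linear programs, duality tells us how the outcome is tied to that of a second program. The classical statement follows; its terms are defined in Section 1.1.

**Theorem 1.1** (`standardDuality`). *Consider the programs*
$$P:\ \min\{c\cdot x \mid x\ge0,\ Ax\le b\},\qquad D:\ \min\{b\cdot y \mid y\ge0,\ (-A^T)y\le c\}$$
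*with coefficients in a linearly ordered field. Both optima $P^\star$ and $D^\star$ are defined, and $P^\star=-D^\star$ unless both programs are infeasible.*

Dvorak and Kolmogorov [DK26] extended this theorem to infinite coefficients. They pass from Bartl's generalization of the Farkas lemma, through its equality and inequality forms, to an extended Farkas theorem. From there they rebuild duality theory in an arithmetic with infinities. We take a shorter route.

- We prove the extended duality theorem in full generality, in three steps (Sections 3–5). The only outside ingredient is basic linear algebra. Infinite values appear only in the last step.
- We recover the other two main results of [DK26]. The extended Farkas theorem becomes the special case $c=0$, and Bartl's theorem follows by the same kind of induction (Section 6).

The inductive scheme comes from the theory of Minty's painting lemma, and the skew-symmetric matrix is Dantzig's. Section 7 gives the credits in detail.

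### 1.1 Programs with infinite coefficients

The definitions and theorems of this subsection are those of [DK26]. Throughout, $F$ is a linearly ordered field and $I,J$ are finite sets, possibly empty.

**Definition 1.2.** Put $F_\infty=F\cup\{\bot,\top\}$, where $\bot<p<\top$ for all $p\in F$. The operations of $F$ are extended as follows.

- Negation exchanges $\bot$ and $\top$.
- A sum with a summand $\bot$ equals $\bot$. Any other sum with a summand $\top$ equals $\top$.
- For $p\in F$ with $p>0$, we set $p\cdot\bot=\bot$ and $p\cdot\top=\top$. Moreover, $0\cdot\bot=\bot$ and $0\cdot\top=0$.

For $a\in F_\infty^J$ and nonnegative $x\in F^J$, write $a\cdot x=\sum_j x_j\cdot a_j$. The product $Ax$ is formed row by row.

**Definition 1.3.** A *program* is a triple $P=(A,b,c)$ with $A\in F_\infty^{I\times J}$, $b\in F_\infty^I$ and $c\in F_\infty^J$. Its *dual* is $D=(-A^T,c,b)$. A *solution* of $P$ is a nonnegative $x\in F^J$ with $Ax\le b$, and its *value* is $c\cdot x$. The *optimum* $P^\star$ is

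- $\top$ if no solution has a value other than $\top$ ($P$ is *infeasible*);
- $\bot$ if for every $r\in F$ some solution has value at most $r$ ($P$ is *unbounded*);
- $r\in F$ if $r$ is the least value of a solution.

In any other case the optimum is undefined.

**Definition 1.4.** The program $P$ is *valid* if every constraint of $P$ and every constraint of $D$, with row $a$ and right-hand side $\beta$, satisfies:

- **(V1)** $a$ does not contain both $\bot$ and $\top$;
- **(V2)** if $\beta=\top$, then $a$ does not contain $\top$;
- **(V3)** if $\beta=\bot$, then $a$ does not contain $\bot$.

These three conditions on $P$ and three on $D$ are exactly the six conditions of [DK26, Definition 1.10]. Here is the main theorem, [DK26, Theorem 1.11].

**Theorem 1.5** (`extendedDuality`). *For a valid program $P$ with dual $D$, both optima are defined, and $P^\star=-D^\star$ unless both programs are infeasible.*

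Its companion is [DK26, Theorem 1.8].

**Theorem 1.6** (`extendedFarkas`). *Take $A\in F_\infty^{I\times J}$ and $b\in F_\infty^I$. Suppose that no row or column of $A$ contains both $\bot$ and $\top$, and that $A_{ij}\ne b_i$ whenever $b_i$ is infinite. Then precisely one of these systems is solvable:*

- *$Ax\le b$, with $x\in F^J$ nonnegative;*
- *$(-A^T)y\le0$ and $b\cdot y<0$, with $y\in F^I$ nonnegative.*

### 1.2 Bartl's theorem

The remaining main result of [DK26] is due to Bartl [Bar07]. Our proof of Theorem 1.5 does not depend on it.

**Theorem 1.7** (`farkasBartl`). *Take left modules $W$ and $V$ over a linearly ordered division ring $R$. Suppose that $V$ is a linearly ordered abelian group on which nonnegative scalars act monotonically. For linear maps $A:W\to R^J$ and $b:W\to V$, precisely one of these statements holds:*

- *some nonnegative $x\in V^J$ satisfies $\sum_j (Aw)_j\,x_j=b(w)$ for all $w\in W$;*
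- *some $y\in W$ satisfies $Ay\ge0$ and $b(y)<0$.*

### 1.3 Structure of this paper

Section 2 collects elementary facts. Section 3 proves an alternative for skew-symmetric matrices, Section 4 deduces Theorem 1.1, and Section 5 deduces Theorem 1.5. Theorems 1.6 and 1.7 are proved in Section 6. Earlier proofs are discussed in Section 7.

## 2 Preliminaries

### 2.1 Vectors and matrices

If a vector $q$ lies outside the column space of a matrix $M$ over $F$, then some $u$ satisfies
$$M^Tu=0,\qquad q\cdot u=-1.\tag{2.1}$$
To see this, take a basis of the column space, add $q$, and extend to a basis of the whole space. Let $u$ represent a linear functional that is $-1$ on $q$ and zero on the other basis vectors. The order on $F$ plays no part here.

A matrix $K$ over $F$ is *skew-symmetric* if $K^T=-K$. For all $z,z'$ it satisfies
$$z\cdot Kz'+z'\cdot Kz=0,\qquad\text{and hence}\qquad z\cdot Kz=0.\tag{2.2}$$

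### 2.2 Infinite entries

Negation is an involution, so the dual of $D$ is $P$. Validity is therefore symmetric in the two programs. The next two rules, for $a\in F_\infty^J$ and nonnegative $x\in F^J$, are immediate from Definition 1.2.

- **(E1)** We have $a\cdot x=\bot$ if and only if $a$ contains $\bot$.
- **(E2)** Suppose that $a$ contains no $\bot$. Then the terms with $x_j=0$ can be omitted from $a\cdot x$, and $a\cdot x=\top$ if and only if $a_j=\top$ and $x_j>0$ for some $j$.

## 3 Proving the skew-symmetric alternative

The following lemma is a one-coordinate form of a theorem of Tucker [Tuc56].

**Lemma 3.1** (`skewAlternative`). *Let $K$ be a skew-symmetric matrix over $F$, indexed by a finite set $N\sqcup\{o\}$. There is $z\ge0$ such that $w=Kz\ge0$ and $(z_o,w_o)$ is $(1,0)$ or $(0,1)$.*

*Proof.* We show that for every partition $N=Z\sqcup T\sqcup S$ there is a vector $z$ that, with $w=Kz$, satisfies
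$$(z_o,w_o)\in\{(1,0),(0,1)\},\qquad z=0\text{ on }Z,\qquad w=0\text{ on }T,\qquad z,w\ge0\text{ on }S.$$
The lemma is the case $S=N$. We use induction on $|S|$.

Suppose that $S$ is empty. Let $M$ be the $T\times T$ submatrix of $K$, and put $q=(K_{io})_{i\in T}$. We take $z=0$ on $Z$ and $z=u$ on $T$, with $u$ and $z_o$ chosen as follows.

- If $Mu+q=0$ has a solution $u$, put $z_o=1$. Then $w=0$ on $T$, so $w_o=z\cdot w=0$.
- Otherwise, take $u$ from (2.1) and put $z_o=0$. Then $w|_T=Mu=-M^Tu=0$ and $w_o=-q\cdot u=1$.

Now suppose that $m\in S$. Moving $m$ to $Z$ gives, by induction, a pair $z,w$ with $z_m=0$. Moving $m$ to $T$ instead gives a pair $z',w'$ with $w'_m=0$. If $w_m\ge0$, the first pair works for the original partition. If $z'_m\ge0$, the second does. Assume that $w_m<0$ and $z'_m<0$. By (2.2),
$$\sum_{i\in N\sqcup\{o\}}(z_iw'_i+z'_iw_i)=0.$$
The terms with $i\in Z\cup T$ vanish. The term with $i=m$ is $z'_mw_m>0$. In each remaining term all four numbers are nonnegative. So the sum is positive, a contradiction. ∎

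## 4 Proving the standard strong LP duality

*Proof of Theorem 1.1.* If $v$ is a solution of $D$, and $u\ge0$ satisfies $Au\le sb$ for a scalar $s$, then
$$c\cdot u\ \ge\ -v\cdot Au\ \ge\ -s\,(b\cdot v).\tag{4.1}$$
Apply Lemma 3.1, with $o$ the last index, to
$$K=\begin{pmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{pmatrix}.$$
We obtain $z=(x,y,t)\ge0$ with $t\in\{0,1\}$ and
$$Ax\le tb,\qquad (-A^T)y\le tc,\qquad c\cdot x+b\cdot y=t-1.$$

If $t=1$, then $x$ and $y$ are solutions with opposite values. By (4.1) with $s=1$, every solution $u$ of $P$ has $c\cdot u\ge-b\cdot y=c\cdot x$. Likewise, every solution $v$ of $D$ has $b\cdot v\ge-c\cdot x=b\cdot y$. Hence $P^\star=c\cdot x$ and $D^\star=b\cdot y=-P^\star$.

If $t=0$, then $c\cdot x<0$ or $b\cdot y<0$. By symmetry, assume the former. Inequality (4.1) with $u=x$ and $s=0$ shows that $D$ has no solution, so $D^\star=\top$. If $P$ has none either, then $P^\star=\top$. If $P$ has a solution $u$, then $u+\lambda x$ is a solution for every $\lambda\ge0$. These solutions take every value $r\le c\cdot u$ in $F$, so $P^\star=\bot=-D^\star$. ∎

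## 5 Proving the extended strong LP duality

Call a constraint *void* if its row contains $\bot$ or its right-hand side is $\top$. By (E1), every nonnegative vector satisfies a void constraint. The idea is that a void constraint of one program forces the corresponding variable of the other to be zero, so the two can be deleted together.

*Proof of Theorem 1.5.* Suppose first that $b_i=\bot$ for some $i$. By (V3) and (E1), we never have $(Ax)_i=\bot$. So $P$ has no solution and $P^\star=\top$. By (E1), every solution of $D$ has value $\bot$. So $D$ is infeasible or $D^\star=\bot$, as required. The case where $c$ contains $\bot$ is symmetric.

From now on, neither $b$ nor $c$ contains $\bot$. Let $I'$ and $J'$ index the non-void constraints of $P$ and $D$, respectively:
$$I'=\{i\mid b_i\ne\top\text{ and }A_{ij}\ne\bot\text{ for all }j\in J\},$$
$$J'=\{j\mid c_j\ne\top\text{ and }A_{ij}\ne\top\text{ for all }i\in I\}.$$
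Let $P'=(A',b',c')$ be the restriction of $P$ to the rows $I'$ and columns $J'$. All its coefficients are finite. Its dual $D'$ is the restriction of $D$ obtained by the same rule.

*Every solution $x$ of $P$ with $c\cdot x\ne\top$ vanishes outside $J'$.* Indeed, take $j\notin J'$. If $c_j=\top$, then $x_j=0$ by (E2). Otherwise $A_{ij}=\top$ for some $i$. Row $i$ contains no $\bot$ by (V1), and $(Ax)_i\le b_i<\top$ by (V2). Again (E2) gives $x_j=0$.

*A nonnegative $x$ that vanishes outside $J'$ solves $P$ if and only if its restriction $x'$ solves $P'$, and $c\cdot x=c'\cdot x'$.* Indeed, neither $c$ nor any row $i\in I'$ contains $\bot$. So (E2) gives $c\cdot x=c'\cdot x'$ and $(Ax)_i=(A'x')_i$ for $i\in I'$. The other constraints are void.

Thus the values other than $\top$ attained by solutions are the same for $P$ and $P'$. By symmetry, they are also the same for $D$ and $D'$. Definition 1.3 depends only on these sets of values, so Theorem 1.1 for $P'$ and $D'$ finishes the proof. ∎

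## 6 Proving the Farkas-like theorems

### 6.1 The extended Farkas theorem

*Proof of Theorem 1.6.* The hypotheses say that $P=(A,b,0)$ is valid. Its dual is feasible, because $y=0$ is a solution of value $0$ or $\bot$. Hence $P^\star=-D^\star$ by Theorem 1.5.

If the first system is solvable, then $P^\star=0$. So $D^\star=0$, and the second system is unsolvable. Otherwise $P^\star=\top$. So $D^\star=\bot$, and the second system is solvable. ∎

### 6.2 The Farkas–Bartl theorem

*Proof of Theorem 1.7.* Call $x\in V^J$ a *representation* if $\sum_j(Aw)_j\,x_j=b(w)$ for all $w$. Call $y\in W$ a *witness* if $b(y)<0$. Every representation and every witness satisfy
$$\sum_j(Ay)_j\,x_j<0.\tag{6.1}$$
So the two statements exclude each other.

We show by induction on $|S|$ that every partition $J=Z\sqcup T\sqcup S$ admits

- a representation with $x=0$ on $Z$ and $x\ge0$ on $S$, or
- a witness with $Ay=0$ on $T$ and $Ay\ge0$ on $S$.

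The case $S=J$ then gives the theorem.

Suppose that $S$ is empty, and let $A_T:W\to R^T$ consist of the coordinates of $A$ in $T$. If $b(y)\ne0$ for some $y\in\ker A_T$, then $y$ or $-y$ is a suitable witness. Otherwise $b=g\circ A_T$ for a linear map $g$ on the image of $A_T$. Since $R$ is a division ring, $g$ extends linearly to $R^T$. Put $x_j=g(e_j)$ for $j\in T$, where $e_j$ is the unit vector, and put $x=0$ on $Z$.

Now suppose that $m\in S$. The object obtained by moving $m$ to $Z$ works unless it is a witness with $(Ay)_m<0$. The object obtained by moving $m$ to $T$ works unless it is a representation with $x_m<0$. If both failed, every term of (6.1) would be nonnegative, a contradiction. ∎

## 7 Related work

### 7.1 Infinite coefficients

The only earlier proof of Theorem 1.5 that we know is that of Dvorak and Kolmogorov [DK26]; see also [Dvo26]. After establishing the chain of Farkas-like theorems, they apply Theorem 1.6 to three auxiliary matrices over $F_\infty$, each of which must meet its four hypotheses. Weak duality, rescaling and moving along a ray are all carried out with infinite coefficients. Their Section 6 has fifteen intermediate statements, though several are routine steps needed for formal verification.

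Deleting rows and columns is their idea: they use it to prove Theorem 1.6. In Section 5 we also take $c$ into account, which makes the deletion commute with dualization. It can then be done once, for both programs, and none of the arguments over $F_\infty$ just listed is needed.

### 7.2 Finite coefficients

- The matrix in Section 4 is due to Dantzig [Dan51], and Tucker [Tuc56] proved the complementarity that makes it yield duality. The reading of its two outcomes is standard; see von Stengel [vS24, Theorem 5] and Adler and von Stengel [AvS26, Theorem 1].
- The usual route to Theorem 1.1 proves the Farkas lemma, changes its form, and applies it to a block system. A further argument treats the case where only one program is feasible [vS24, Propositions 1–3]. Short proofs of the Farkas lemma include Bartl's [Bar12] and that of Conforti, Di Summa and Zambelli, presented in [vS24, Section 10]. Lemma 3.1 delivers the required vector directly, and one application covers all cases.
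- The inductions of Tucker and Bartl construct a new system by projection and transform its solution back. In Lemma 3.1 the matrix never changes, and the inductive step returns one of two vectors unaltered.
- Solving two subproblems and using orthogonality to show that they cannot both fail is a known method. It is the standard argument for Minty's painting lemma and its oriented matroid version [Min66, BLV78], and Section 6.2 is that argument in Bartl's setting. Closest to Lemma 3.1 is the duality theorem for linear complementarity of Fukuda and Terlaky [FT92], which covers skew-symmetric matrices and rests on the same kind of sign argument. Broyden [Bro98] reaches Tucker's theorem through a related induction on orthogonal matrices.

We claim no novelty for the statement of Lemma 3.1 or for this method. Our contribution is the resulting proof of Theorem 1.5, which combines a self-dual deletion with a form of the induction that needs no pivots, minors or matroids.

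## 8 Conclusion

Strong duality with infinite coefficients follows from the solvability criterion for linear equations, the identity $z\cdot Kz'+z'\cdot Kz=0$, and the deletion of void constraints. Each validity condition is used once for $P$ and once, by symmetry, for $D$. No completeness or Archimedean property of the field is involved. Unlike the proofs in [DK26], those given here have not been checked in Lean.
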